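\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}[1]{\bm{#1}}
\newcommand{\rd}[1]{\lfloor #1\rfloor_2}
\newcommand{\heading}[1]{\smallskip\textit{#1.}}

\title{An Elementary Algorithm for Bounded Presburger Sentences\\
with Two Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The framework of Knop, Kouteck\'y and Mnich for manipulation problems rests on
one theorem: Presburger sentences with two blocks of bounded quantifiers are
decidable in fixed-parameter time, parameterized by dimension and length, when
all numbers and bounds are written in unary. Their proof invokes parametric
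integer programming, and through it the flatness theorem and Kannan's
partitioning technique.

We give a short proof whose only external ingredient is Lenstra's algorithm for
ordinary integer programs. A parity argument makes the witnesses of the inner
quantifier unique. The outer quantifier is then decided by evaluating one
weighted sum, using inclusion--exclusion and the formula for a geometric series.
\end{abstract}

\section{Introduction}

Many questions about bribery in elections alternate quantifiers. Under the
Dodgson rule, for instance, a briber needs \emph{some} way of turning the
preferred candidate into a Condorcet winner, while \emph{every} shorter sequence
of swaps must fail for every candidate. With few candidates, this is a short
sentence of Presburger Arithmetic (PA), the logic of linear inequalities over
the integers. Knop, Kouteck\'y and Mnich~\cite{KKM18} showed how to decide such
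sentences, and deduced fixed-parameter algorithms for several manipulation
problems.

\subsection{The challenge}

Consider a sentence $\forall \ve x\,\exists \ve y:\Phi(\ve x,\ve y)$ of length
$k$ whose coefficients, constants and variable ranges are bounded by $N$. The
goal is a run time of $g(k)N^{O(1)}$. Trying every $\ve x$ puts the dimension
into the exponent of $N$. Classical quantifier elimination has a similar defect,
since it branches over residues modulo products of coefficients.

The proof in~\cite{KKM18} rewrites the sentence as a parametric integer program
and passes it to the algorithm of Eisenbrand and Shmonin~\cite{ES08}, which is
where the alternation is resolved. That algorithm uses the flatness theorem,
computes the lattice width directions of a parametric polyhedron from vertices
of integer hulls, and then follows Kannan's recursive partition of the
right-hand sides~\cite{Kan92}.

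\subsection{Our contributions}

We prove the main theorem of~\cite{KKM18} without these tools.

\begin{theorem}[informal]\label{thm:informal}
PA sentences with two blocks of bounded quantifiers can be decided in
fixed-parameter time, parameterized by dimension and length, if coefficients,
constants and quantifier bounds are given in unary.
\end{theorem}

The bound on the quantifiers is the ``$\beta$-small'' hypothesis of the formal
statement in~\cite[Sect.~4]{KKM18}. Theorem~\ref{thm:main} below has the same
run time guarantee as that statement and needs no further assumption.

The idea is to give every $\ve x$ a positive weight and to test whether the
points that have a witness $\ve y$ carry all of the weight. This takes two
observations.
\begin{enumerate}
\item A test that looks only at the slacks of the inequalities, rounded to
powers of two, accepts the lexicographically first witness and at most one
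witness of each parity (Lemma~\ref{lem:parity}). So we can sum over pairs
$(\ve x,\ve y)$ instead of over their projection.
\item With exponential weights, such a sum telescopes along a short vector and
leaves only sums over thin boundary layers (Lemma~\ref{lem:sum}).
\end{enumerate}
For completeness we also derive the best-known application.

\begin{corollary}[\cite{KKM18}]\label{cor:bribery}
For the Dodgson rule and the Young rule, \textsc{Swap Bribery} with uniform
non-negative swap costs, given in unary, is fixed-parameter tractable in the
number of candidates.
\end{corollary}

\subsection{Interpretation of results}

The case of one quantifier block is integer programming in few variables, and we
take it as known. Our proof shows that, for unary input, passing from one block
to two needs no further geometry of numbers. The unary encoding helps in three
ways: we can afford $(\log N)^{g(k)}$ cases, numbers with $g(k)N$ bits, and a
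recursion tree with $g(k)N$ nodes.

\subsection{Related work}

The closest algorithms are those of Kannan~\cite{Kan92} and of Eisenbrand and
Shmonin~\cite{ES08}, and the algorithm of Barvinok and Woods~\cite{BW03} for
generating functions of integer projections. All three rely on lattice width.
More elementary methods exist for small coefficients. Kouteck\'y and
Talmon~\cite{KT20} analyze Cooper's quantifier elimination with the largest
coefficient as an additional parameter. Bach et al.~\cite{BERW23} decide
$\forall\exists$ integer programs with $m$ rows and entries bounded by $\Delta$
in time $(m\Delta)^{O(m^2)}$. Neither bound gives Theorem~\ref{thm:informal},
where the coefficients are not parameters and the exponent is an absolute
constant.

Several of our ingredients are borrowed. Grouping integer points by the order of
magnitude of their slacks comes from work on vertices of integer
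hulls~\cite{HL83,CHKM92}. Midpoints of points of equal parity are familiar from
the Doignon--Bell--Scarf theorem (see~\cite[Sect.~16.5]{Sch86}). Dadush,
Eisenbrand and Rothvoss~\cite{DER23} use both residue classes and such a grouping
to solve ordinary integer programs. Handling a projection through its generating
function is the approach of~\cite{BW03}. Lemma~\ref{lem:sum} is a weak relative
of Barvinok's counting theorem~\cite{Bar94}, which also recurses along short
vectors; we prove it directly, without decomposing cones. We have not found
Lemma~\ref{lem:parity}, or its use for removing a quantifier, in the literature.

\section{Preliminaries}

All variables are integers. We write $[a,b]=\{a,a+1,\dots,b\}$ and $[n]=[1,n]$,
and use $\prec$ for the lexicographic order. The letter $g$ stands for a
computable function that may change between occurrences. Exponents written
$O(1)$ are absolute constants.

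\heading{Integer programming}
A \emph{quantifier-free formula} is a Boolean combination of inequalities
$\ve a\cdot\ve z\le b$ with integer data. Its \emph{length} is its number of
symbols, each number counting as one symbol. We use a single known result.

\begin{theorem}[Lenstra~\cite{Len83}; see also Kannan~\cite{Kan87}]
\label{thm:lenstra}
Given a system of linear inequalities in $n$ variables with binary encoding
length $L$, one can find an integer solution, or report that there is none, in
time $g(n)L^{O(1)}$.
\end{theorem}

The negation of $\ve a\cdot\ve z\le b$ is $-\ve a\cdot\ve z\le -b-1$. By listing
the truth assignments to its inequalities, we can thus write a quantifier-free
formula of length $k$ as a disjunction of at most $2^k$ systems of at most $k$
inequalities each. Hence Theorem~\ref{thm:lenstra} also solves such formulas, in
time $g(n,k)L^{O(1)}$.

\heading{Weights}
Fix positive integers $n_1,\beta$ and let $Q=[-\beta,\beta]^{n_1}$. For a point
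$\ve z=(\ve x,\ve y)$ with $\ve x\in\Z^{n_1}$ and $\ve y$ of any dimension, put
$\pi(\ve z)=\ve x$. With $p_i$ the $i$-th prime, define
\[
  w(\ve z)=w(\ve x)=\prod_{i=1}^{n_1}p_i^{\,x_i},
  \qquad\text{and}\qquad
  w(S)=\sum_{\ve z\in S}w(\ve z)\quad\text{for finite $S$.}
\]
Weights are positive and satisfy $w(\ve z+\ve d)=w(\ve z)w(\ve d)$. By unique
factorization, $w(\ve d)=1$ only if $\pi(\ve d)=\ve 0$. For $X\subseteq Q$, the
number $w(X)$ is a fraction with denominator $\prod_i p_i^\beta$ and has at most
$g(n_1)\beta$ bits.

\begin{definition}
A \emph{cell} with $n$ variables and $m\ge1$ constraints is a set
\[
  S=\{\ve z\in\Z^n \mid \ve a_i\cdot\ve z\in I_i \text{ for all } i\in[m]\},
\]
given by integer vectors $\ve a_i$ and finite integer intervals $I_i$. Its
\emph{volume} is $\prod_i|I_i|$. The cell is \emph{injective} if $\pi$ maps it
one-to-one into $Q$; in that case $w(S)=w(\pi(S))$.
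\end{definition}

\section{Sentences With Two Quantifiers}

We first establish the two observations and then combine them.

\heading{Unique witnesses}
Let $P$ be the set of integer solutions of $A\ve x+B\ve y\le\ve b$, and suppose
that $P$ is finite. If $(\ve x,\ve y)\in P$, we call $\ve y$ a \emph{witness} for
$\ve x$, with \emph{slack} $\ve s=\ve b-A\ve x-B\ve y\ge\ve 0$. Let $\rd{\ve s}$
arise from $\ve s$ by rounding each entry down to a member of
$\{0,1,2,4,8,\dots\}$, so that
\[
  \ve s/2\le\rd{\ve s}\le\ve s .
\]
A vector $\ve t$ is \emph{good} (for $P$) if no integer vector $\ve d\prec\ve 0$
satisfies $B\ve d\le\ve t$. A witness is \emph{good} if its rounded slack
$\rd{\ve s}$ is good.

\begin{lemma}\label{lem:parity}
Every $\ve x\in\pi(P)$ has a good witness, and no two distinct good witnesses
for $\ve x$ are congruent modulo~$2$.
\end{lemma}

\begin{proof}
Let $\ve y$ be the lexicographically first witness for $\ve x$, with slack
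$\ve s$. If $\ve d\prec\ve 0$ satisfied $B\ve d\le\rd{\ve s}\le\ve s$, then
$\ve y+\ve d$ would be an earlier witness. So $\ve y$ is good.

Now let $\ve y'\prec\ve y$ be any two witnesses for $\ve x$ that are congruent
modulo~$2$, with slacks $\ve s'$ and $\ve s$. The vector
$\ve d=(\ve y'-\ve y)/2\prec\ve 0$ is integral, and
$B\ve d=(\ve s-\ve s')/2\le\ve s/2\le\rd{\ve s}$. So $\ve y$ is not good.
\end{proof}

\heading{Summing over a cell}
The next lemma extends the usual evaluation of $1+p+\dots+p^r$.

\begin{lemma}\label{lem:sum}
Let $S$ be an injective cell with $n$ variables and $m$ constraints, described
by numbers of absolute value at most $N$, where $N\ge\beta$. Then $w(S)$ can be
computed in time $g(n,m)N^{O(1)}$.
\end{lemma}

\begin{proof}
Let $T=(2m)^m$. List points of $S$ by Theorem~\ref{thm:lenstra}, each time
excluding the points already found, until $S$ is exhausted or $T^m+1$ points are
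listed. In the first case, add up their weights.

In the second case, cut the real interval spanned by each $I_i$ into $T$ equal
parts. By the pigeonhole principle, two listed points have their values
$\ve a_i\cdot\ve z$ in the same part for every $i$. Their difference $\ve d$
satisfies
\[
  |\ve a_i\cdot\ve d|\le|I_i|/T\qquad\text{for all } i\in[m].
\]
Injectivity gives $\pi(\ve d)\ne\ve 0$, so $w(\ve d)\neq1$. Let
$S^{\pm}=\{\ve z\in S\mid \ve z\pm\ve d\notin S\}$. Translation by $\ve d$ maps
$S\setminus S^+$ bijectively onto $S\setminus S^-$. Therefore
$w(\ve d)\bigl(w(S)-w(S^+)\bigr)=w(S)-w(S^-)$, that is,
\begin{equation}\label{eq:geometric}
  w(S)=\frac{w(S^-)-w(\ve d)\,w(S^+)}{1-w(\ve d)} .
\end{equation}
Partition $S^+$ according to the first constraint $i$ that $\ve z+\ve d$
violates. The $i$-th part is the cell obtained from $S$ by replacing
\[
  I_j \text{ with } I_j\cap(I_j-\ve a_j\cdot\ve d)\text{ for } j<i,
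  \qquad\text{and}\qquad
  I_i \text{ with } I_i\setminus(I_i-\ve a_i\cdot\ve d).
\]
The last set is an interval of at most $|I_i|/T$ integers, so the volume drops
by a factor of at least $T$. Partition $S^-$ in the same way, using $-\ve d$. All
$2m$ parts are subsets of $S$ and hence injective. Compute their weights
recursively and apply~\eqref{eq:geometric}.

At depth $j$ there are at most $(2m)^j$ calls, each on a cell of volume at most
$(2N+1)^m/T^j$. A call that branches has volume at least $1$, which forces
$(2m)^j\le 2N+1$. Thus at most $2(2N+1)$ calls branch, and there are $O(mN)$
calls in total. Intervals only shrink, and each call returns the weight of a
subset of $Q$. Like $w(\ve d)$, this weight has at most $g(n)N$ bits. So every
call takes time $g(n,m)N^{O(1)}$.
\end{proof}

We are ready to state Theorem~\ref{thm:informal} precisely and to prove it.

\begin{theorem}[formal version of Theorem~\ref{thm:informal}]\label{thm:main}
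Let $\alpha,\beta$ be positive integers, and let
\[
  \Psi\;\equiv\;
  \exists/\forall\,\ve x\in[-\beta,\beta]^{n_1}\ \
  \exists/\forall\,\ve y\in[-\beta,\beta]^{n_2}:\ \Phi(\ve x,\ve y),
\]
where $\Phi$ is quantifier-free, with coefficients of absolute value at most
$\alpha$ and constants of absolute value at most $\beta$. If $k$ bounds both
$n_1+n_2$ and the length of $\Phi$, then $\Psi$ can be decided in time
$g(k)(\alpha\beta)^{O(1)}$.
\end{theorem}

In the terminology of~\cite{KKM18}, a $\beta$-small sentence is by definition
equivalent to its restriction to these boxes, and $\Phi$ is a disjunction of at
most $\delta$ systems of at most $\gamma$ inequalities. Then $k$ is a function of
$(n_1,n_2,\delta,\gamma)$, and we obtain their bound
$g(n_1,n_2,\delta,\gamma)\operatorname{poly}(\alpha,\beta)$.

\begin{proof}
If both quantifiers are of the same kind, or one block is empty,
Theorem~\ref{thm:lenstra} applies. Otherwise, negating $\Psi$ if necessary, we
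may assume that the prefix is $\forall\exists$. Let $X$ be the set of
$\ve x\in Q$ for which some $\ve y\in[-\beta,\beta]^{n_2}$ satisfies $\Phi$.
Since weights are positive, $\Psi$ holds if and only if
\[
  w(X)=w(Q)=\prod_{i=1}^{n_1}\ \sum_{j=-\beta}^{\beta}p_i^{\,j}.
\]
It remains to compute $w(X)$.

\heading{Covering $X$ by cells}
The solutions of $\Phi$ in $[-\beta,\beta]^{n_1+n_2}$ form a union of at most
$2^k$ sets $P$, each defined by at most $3k$ inequalities, including the bounds
on the variables. All slacks are at most $N=3k\alpha\beta$. So for each $P$ we
can list at most $\ell=(2+\log_2N)^{3k}$ vectors $\ve t$ that include all rounded
slacks, and Theorem~\ref{thm:lenstra} tells us which of them are good. For a good
$\ve t$ and a parity $\ve r\in\{0,1\}^{n_2}$, let
\[
  S_{P,\ve r,\ve t}=\{(\ve x,\ve u)\mid (\ve x,\,2\ve u+\ve r)
  \text{ lies in $P$ and has rounded slack }\ve t\}.
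\]
This is a cell described by numbers of size $O(kN)$: its $i$-th constraint says
that the $i$-th slack lies in $[t_i,2t_i-1]$, or equals $0$ if $t_i=0$.

By the second part of Lemma~\ref{lem:parity}, for fixed $(P,\ve r)$ these cells
are injective and have pairwise disjoint projections. By the first part, the
projections of all the cells together cover $X$. Numbering the pairs
$(P,\ve r)$, we obtain
\[
  X=X_1\cup\dots\cup X_K,\qquad K\le4^k,
\]
where each $X_j$ is a \emph{disjoint} union of at most $\ell$ projections of
injective cells.

\heading{Computing $w(X)$}
By inclusion--exclusion,
\[
  w(X)=\sum_{\emptyset\ne J\subseteq[K]}(-1)^{|J|+1}\,
  w\Bigl(\bigcap_{j\in J}X_j\Bigr).
\]
Each intersection is the disjoint union of at most $\ell^K$ sets
$\bigcap_{j\in J}\pi(S_j)$, where $S_j$ ranges over the cells of $X_j$. Such a
set is the projection of the injective cell
\[
  \bigl\{(\ve x,(\ve u_j)_{j\in J})\ \big|\
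  (\ve x,\ve u_j)\in S_j\text{ for all } j\in J\bigr\},
\]
which has at most $kK$ variables and $3kK$ constraints. Lemma~\ref{lem:sum}
computes its weight in time $g(k)N^{O(1)}$.

\heading{Complexity}
Lemma~\ref{lem:sum} is used at most $2^K\ell^K$ times. With $h=3kK$, the
inequality $v^h\le h!\,e^v$ for $v\ge0$ gives
$\ell^K\le(2\ln 4N)^h\le 2^h h!\cdot4N$. The total time is therefore
$g(k)N^{O(1)}$.
\end{proof}

\subsection{Application: Swap Bribery for the Dodgson and Young Rules}

An election has a set $C$ of candidates and a non-empty set $V$ of voters, each
of whom ranks $C$. A Condorcet winner beats every other candidate by a strict
majority. The Dodgson score of a candidate is the least number of swaps of
adjacent candidates that make it a Condorcet winner; the Young score counts voter
deletions instead. Candidates of minimum score win. \textsc{Swap Bribery} asks
for the cheapest swaps after which a given candidate $c^\star$ wins, and costs
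are \emph{uniform} if they do not depend on the voter. The following modeling is
essentially that of~\cite{KKM18}.

\begin{proof}[Proof of Corollary~\ref{cor:bribery}]
Number the $|C|!$ rankings. A bribery is a non-negative matrix $\ve x$, where
$x_{ij}$ voters change from ranking $i$ to ranking $j$. Its row sums are
prescribed by the input, its column sums describe the bribed election, and its
cost is linear in $\ve x$.

Let $W_c(\ve x,\ve y,t)$ state that $\ve y$ modifies the bribed election in at
most $t$ steps and makes $c$ a Condorcet winner. For the Dodgson rule, $\ve y$ is
a second matrix of ranking changes, each charged its number of inversions. For
the Young rule, $\ve y$ lists how many voters of each ranking are deleted. In
both cases $W_c$ is a system of linear inequalities, and $c$ has score at most
$t$ exactly when some $\ve y$ satisfies it. Some candidate always has score at
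most $|C|^2|V|$. Hence a budget $b$ suffices if and only if
\[
  \exists\,\ve x,t,\ve y\ \ \forall\,\ve y':\
  (\ve x\text{ is a bribery of cost at most } b)\ \wedge\
  W_{c^\star}(\ve x,\ve y,t)\ \wedge\
  \bigwedge_{c\in C}\neg W_c(\ve x,\ve y',t-1).
\]
Dimension and length depend only on $|C|$, and all variables may be restricted to
absolute value at most $|C|^2|V|$. The relevant budgets and all other numbers are
polynomial in the unary input size, so Theorem~\ref{thm:main} applies. Binary
search on $b$, and then on the entries of $\ve x$, finds an optimal bribery.
\end{proof}

\section{Discussion}

We have not reproved the theorem of Eisenbrand and Shmonin, which allows
unbounded variables and arbitrarily many inequalities, and takes polynomial time
in fixed dimension for binary input. Our reduction to cells does, however,
survive binary encoding. For fixed $k$ it produces only polynomially many cells
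in $\log N$. If all weights are set to $1$ and Lemma~\ref{lem:sum} is replaced by
Barvinok's algorithm~\cite{Bar94}, which counts the integer points of a rational
polytope of fixed dimension in polynomial time, then the same proof computes
$|X|$ in polynomial time for every fixed $k$.

Our argument leaves two questions unanswered. First, can the run time of
Theorem~\ref{thm:main} be lowered to $g(k)(\log 2\alpha\beta)^{O(1)}$? Both the
number of cells and the summation would have to be improved. Second, does the
theorem extend to three quantifier blocks? For binary input that problem is
\textsf{NP}-hard already at fixed length~\cite{NP17}, but this does not rule out
a fixed-parameter algorithm for unary input.

\end{document}
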